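# Monotonicity Constraints on the Training Inputs: A Sharp (log log m)/m Rate for Median Regression with Kernels of Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel quantile estimate is commonly made monotone by constraining its derivative at the $m$ training inputs. We study the probability that the constraint fails at a new input, for a kernel of rank at most $d$ and a regularization parameter that are fixed before sampling. Vapnik–Chervonenkis theory bounds this probability by $O(d\log m/m)$. For the median we improve the bound to $O(d\log(d\log m)/m)$, for every distribution. For $d\ge5$ and large $m/d$ we construct kernels and distributions with expected violation probability $\Omega(d\log\log(m/d)/m)$. For each fixed $d\ge5$, the worst case at the median therefore has exact order $(\log\log m)/m$. The same bounds hold at any fixed level $\tau$, on the event that the estimate stays inside a band leaving a fixed conditional probability on either side. Some restriction is needed: for almost every $\tau$, the unrestricted worst case at fixed $d\ge5$ is at least of order $(\log\log m)^2/m$.

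**Keywords:** quantile estimation, kernel methods, monotonicity constraints, scenario optimization, lower bounds

## 1. Introduction

Shape constraints are usually imposed on a kernel estimate at finitely many locations, since the estimate can then be found by quadratic programming. Takeuchi et al. (2006, Section 3.2) obtain monotone quantile estimates by requiring a nonnegative derivative at each training input. They point out that this guarantees nothing at other inputs. Aubin-Frankowski and Szabó (2020) enforce such constraints everywhere by tightening the program. Here we keep the original program and ask how often its solution violates the constraint.

### 1.1 Motivation

Let $V$ be the probability of a violation at a new input. Two classical results bear on its size when the feature space has dimension $d$.

- Suppose the constraints are imposed at $m$ random inputs *independent of the objective*. Then $\mathbf EV\le d/(m+1)$. This is the scenario bound of Calafiore and Campi (2005); see also Campi and Garatti (2008).
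- Every parameter vector satisfying $m\ge d$ sampled constraints has, with high probability, $V=O(d\log(2m/d)/m)$ (Blumer et al., 1989; de Farias and Van Roy, 2004). The logarithm is necessary for some consistent learners (Auer and Ortner, 2007), but not for hard margin support vector machines (Bousquet et al., 2020).

Only the second result applies to the estimator of Takeuchi et al., and we know of no better bound for it. Each observation supplies both a constraint and a loss term. Deleting an observation can therefore move the solution even when its constraint is inactive, which invalidates the usual compression argument.

We find that the correct rate at the median lies strictly between the two classical ones. Our contributions are the following.

- For the median, $V=O(d\log(d\log m)/m)$ for every distribution. At other fixed levels the same holds on the event that the estimate stays inside a fixed band in the sense of Definition 2 (Theorem 7).
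- For every $\tau$, all $d\ge5$ and large $m/d$, the expected violation probability can be of order $d\log\log(m/d)/m$, even inside such a band (Theorem 9).
- For almost every $\tau$, all $d\ge5$ and large $m/d$, it can be of order $d(\log\log(m/d))^2/m$ if no band is required (Theorem 10). The distribution-free result for the median is thus false at almost every other level.

### 1.2 Notation and Basic Definitions

Let $\phi:\mathcal X\to\mathbb R^d$ be a feature map, $D$ a differential operator, and $\psi=D\phi$. For $\tau\in(0,1)$ put $\tau_*=\min(\tau,1-\tau)$ and $l_\tau(\xi)=\max(\tau\xi,(\tau-1)\xi)$. Given $m$ iid observations, the estimate $\hat f=\langle\phi,\hat w\rangle+\hat b$ solves

$$\underset{w,b}{\text{minimize}}\ \ \frac1m\sum_{i=1}^m l_\tau\big(y_i-\langle\phi(x_i),w\rangle-b\big)+\frac\lambda2\|w\|^2\quad\text{subject to }\langle\psi(x_i),w\rangle\ge0\text{ for all }i.\tag{1}$$

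Both $\phi$ and $\lambda>0$ may depend on $m$, but not on the sample. The vector $\hat w$ is unique, and the optimal offsets form a compact interval. Comparison with $(0,\hat b)$ gives

$$\|\hat w\|\le 2\sup_x\|\phi(x)\|/\lambda.\tag{2}$$

Optimality in $b$ gives the quantile property: at most $\tau m$ observations lie strictly below $\hat f$, and at most $(1-\tau)m$ strictly above it (Takeuchi et al., 2006, Lemma 3).

**Definition 1 (Violation Probability)** *For a new input $x$, let $V=\Pr_x\{\langle\psi(x),\hat w\rangle<0\}$. Denote by $\mathcal V_\tau(m,d)$ the supremum of $\mathbf EV$ over all feature maps into $\mathbb R^d$, all $\lambda>0$ and all distributions.*

**Definition 2 (Band)** *Functions $q_-,q_+$ form an $\eta$-band, $\eta>0$, if $\Pr\{y\le q_-(x)|x\}\ge\eta$ and $\Pr\{y\ge q_+(x)|x\}\ge\eta$ almost surely. We write $\mathcal B$ for the event, assumed measurable, that every solution of (1) satisfies $q_-<\hat f<q_+$ on $\mathcal X$.*

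For instance, the conditional $\eta$- and $(1-\eta)$-quantiles form an $\eta$-band.

## 2. The Estimator on a Fixed Set of Points

The upper bound uses a double sample. We therefore fix $N=2m$ points and study how the solution depends on the subset used for training. Put $n=d+1$ and assume $n\le N$.

### 2.1 Optimization Problem

Write $\theta=(w,b)$, $a_i=(\phi(x_i),1)$ and $g_i=(\psi(x_i),0)$, and fix slacks $\gamma_i\ge0$. For subsets $\sigma\ne\emptyset$ and $\rho$ of $\{1,\dots,N\}$, let $P(\sigma,\rho)$ be the problem

$$\text{minimize}\ \sum_{i\in\sigma}l_\tau(y_i-\langle a_i,\theta\rangle)+\frac{\lambda m}2\|w\|^2\quad\text{subject to }\langle g_i,\theta\rangle+\gamma_i\ge0\text{ for }i\in\rho.$$

For $\gamma=0$ and $|\sigma|=m$, the problem $P(\sigma,\sigma)$ is (1).

Consider the $2N$ affine functions $y_i-\langle a_i,\theta\rangle$ and $\langle g_i,\theta\rangle+\gamma_i$. We assume *general position*: functions that vanish at a common point have linearly independent gradients. This holds for almost every $(y,\gamma)$, and we will arrange it by perturbation.

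A *face* $F$ is a nonempty set obtained by prescribing the signs of all $2N$ functions. It determines

- the set $Z$ of zero residuals and the set $T$ of tight constraints, with $|Z|+|T|\le n$;
- the set $A$ of violated constraints;
- multipliers $\alpha_i=\tau$, $0$ or $\tau-1$, according as residual $i$ is positive, zero or negative.

A *cell* is a triple $c=(F,Z_0,I)$ with $\emptyset\ne Z_0\subseteq Z$ and $I\subseteq T$. Let $\Omega_c$ consist of those $\sigma$ for which $\sigma\cap Z=Z_0$ and $P(\sigma,I)$ has a minimizer in $F$. Any $N'$ affine functions on $\mathbb R^n$ have at most $(N'+1)^{2n}$ sign patterns, so there are at most $(2N+1)^{3n}$ cells.

### 2.2 Optimality Conditions

The third claim below uses the random sampling argument of Clarkson and Shor (1989).

**Lemma 3 (Cells)** *In general position the following hold.*

1. *For each $\sigma\neq\emptyset$ there is a cell $c$ whose face contains a minimizer of $P(\sigma,\sigma)$, with $\sigma\in\Omega_c$ and $\sigma\cap A_c=\emptyset$.*
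2. *For each cell there is an intersection $C_c$ of at most $6N$ open or closed halfspaces such that $\sigma\in\Omega_c$ if and only if $\sigma\cap Z=Z_0$ and $\sum_{i\in\sigma}\alpha_ia_i\in C_c$.*
3. *For each $\sigma$ we have $\sum_{c:\,\sigma\in\Omega_c}(3/4)^{|A_c|}\le2\cdot8^n$.*

**Proof** As a function of $b$, the objective changes slope exactly where a residual indexed by $\sigma$ vanishes. The minimizers having such a residual are therefore the one or two endpoints of the interval of minimizers. For the first claim take one of them, its face, $Z_0=Z\cap\sigma$ and $I=T\cap\sigma$. Dropping constraints that are not tight preserves optimality.

By the KKT conditions, the equivalence in the second claim holds with

$$C_c=\Big\{(\lambda mw,0)-\sum_{i\in Z_0}\xi_ia_i-\sum_{i\in I}\beta_ig_i\ :\ \theta\in F,\ \tau-1\le\xi_i\le\tau,\ \beta_i\ge0\Big\}.$$

The displayed map of $(\theta,\xi,\beta)$ is injective when $\theta$ ranges over the affine hull of $F$. To see this, take two triples with the same image. Their difference $\Delta\theta$ is orthogonal to the $a_i$ and $g_i$ in the display, so taking the inner product with $\Delta\theta$ gives $\Delta w=0$. Then $\Delta b=0$ because $Z\ne\emptyset$, and $\Delta\xi=0$, $\Delta\beta=0$ by linear independence. Hence $C_c$ is described by at most $n$ equations and $2N+2n$ inequalities.

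For the third claim, call $I$ *tight* if all its constraints are tight at the solution of $P(\sigma,I)$. Let $A(I)$ be the set of constraints which that solution violates. Each cell in the sum has a tight $I$, and each tight $I$ belongs to at most two such cells.

Draw $\rho$ by including each index independently with probability $1/4$. If $I\subseteq\rho$ and $A(I)\cap\rho=\emptyset$, then $P(\sigma,I)$ and $P(\sigma,\rho)$ have the same $w$. At most $n$ constraints are tight at that $w$, so this happens for at most $2^n$ tight sets $I$. Taking expectations gives $\sum_I4^{-n}(3/4)^{|A(I)|}\le2^n$. ■

## 3. Theoretical Analysis

Let $\mathbf U$ be the uniform distribution on all subsets $\sigma$. If membership in $\Omega_c$ were independent of $\sigma\cap A_c$, Lemma 3 would give the rate $d/m$. We prove a substitute for independence outside one set $H$, which is common to all cells and has size polynomial in $d\log m$. A union bound on $H$ then produces the iterated logarithm.

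In Sections 3.1 and 3.2 we assume $\tau_*\ge1/m$ and fix an integer $t\ge n\log(2N+1)$.

### 3.1 Rounding the Features

A sum of real vectors may encode its entire set of summands. We first show that halfspaces can read little of this information. The use of dissociated sets comes from inverse Littlewood–Offord theory (Tao and Vu, 2009).

**Lemma 4 (Rounding)** *There are $v_1,\dots,v_N\in\mathbb Z^n$, depending only on $a_1,\dots,a_N$, $\tau$ and $t$, with the following properties.*

1. *Their subset sums take at most $(2N+1)^{n(t+2)}$ values.*
2. *Fix a halfspace and $\alpha\in\{0,\tau,\tau-1\}^N$ with at most $n$ zeros. For all $\sigma$ outside a set of $\mathbf U$-measure at most $3N2^{-(t-n)/2}$, and all $\sigma'$ with $\sum_{\sigma'}\alpha_iv_i=\sum_\sigma\alpha_iv_i$, the halfspace contains both or neither of $\sum_\sigma\alpha_ia_i$ and $\sum_{\sigma'}\alpha_ia_i$.*

**Proof** All sums $\sum_\sigma\alpha_ia_i$ lie in one finite set $\Sigma$. It suffices to treat finitely many halfspaces, one for each subset of $\Sigma$ that a halfspace can cut out.

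Call an index set *dissociated* for $u$ if the sums of $\langle u,a_i\rangle$ over its subsets are pairwise more than $1$ apart. Call $u$ *rich* if it has a dissociated set of size $t$. Scale the normal $u$ of each chosen halfspace down until it is not rich. Then double it until, for the first time,

(a) $2u$ is rich, or

(b) distinct values of $\langle u,\cdot\rangle$ on $\Sigma$ differ by more than $1$.

The resulting $u$ is not rich. Among the scaled normals choose a basis of their span with maximal volume, and pad it with zero vectors to obtain $u_1,\dots,u_n$. By Cramer's rule, each scaled normal is a combination of these with coefficients in $[-1,1]$. Define $v_{ij}=\lfloor N^2\langle u_j,a_i\rangle\rfloor$.

A maximal dissociated set for $u_j$ has fewer than $t$ elements. By maximality, every $\langle u_j,a_i\rangle$ is within $1$ of a combination of the corresponding numbers with coefficients in $\{0,\pm1\}$. Every subset sum of the $v_{ij}$ is therefore within $N^3+N$ of one of $(2N+1)^{t-1}$ numbers. This leaves at most $(2N+1)^{t+2}$ values per coordinate and proves the first claim.

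For the second claim let $S,S'$ be the two sums. Equality of the rounded sums gives $|\langle u_j,S-S'\rangle|\le1/N$, and hence $|\langle u,S-S'\rangle|\le1$. In case (b) this forces $\langle u,S\rangle=\langle u,S'\rangle$.

In case (a), the halfspace can separate $S$ from $S'$ only if $\langle u,S\rangle$ lies in a certain interval of length $2$. Take a dissociated set of size $t$ for $2u$. At least $(t-n)/2$ of its indices share the same nonzero $\alpha_i$. Conditionally on the remaining indices, $\langle u,S\rangle$ is uniform on at least $2^{(t-n)/2}$ values. These are more than $\tau_*/2\ge1/N$ apart, so at most $3N$ of them lie in the interval. ■

### 3.2 Exchanging Observations

For an index set $G$ let $S_G=\sum_{i\in\sigma\cap G}v_i$, where $\sigma\sim\mathbf U$. We say that $G$ *absorbs* $i$ if the laws of $S_G$ and $S_G+v_i$ are within total variation distance $1/(4t)$. Obtaining such near invariance from slow entropy growth is a familiar idea for random walks on groups (Kaimanovich and Vershik, 1983).

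**Lemma 5 (Absorption)** *Suppose $G$ is built from the empty set by repeatedly adding a new index that the current set does not absorb. Then $|G|\le64t^4$.*

**Proof** The law of $S_{G\cup\{i\}}$ is the average of the laws of $S_G$ and $S_G+v_i$. The gain in entropy is the mean relative entropy of these two laws with respect to their average. By Pinsker's inequality it is at least $1/(32t^2)$. By Lemma 4 the entropy never exceeds $n(t+2)\log(2N+1)\le2t^2$. ■

Absorbing sets let us insert observations into $\sigma$ without leaving a cell.

**Lemma 6 (Exchange)** *Let $H$ contain disjoint sets $G_1,G_1',\dots,G_{2t},G_{2t}'$, each of which absorbs every index outside $H$. Let $c$ be a cell with $|A|\le t$ and*

$$|\alpha_i|=\tau\ \text{ on every }G_j\setminus Z,\qquad|\alpha_i|=1-\tau\ \text{ on every }G_j'\setminus Z.\tag{3}$$

*Put $A'=A\setminus(H\cup Z)$, $W=\{\sigma:||\sigma|-m|\le|H|+t\}$ and $\zeta=18N^22^{-(t-n)/2}+e^{-t/8}$. Then*

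$$\mathbf U\{\sigma\in\Omega_c:\ |\sigma|=m,\ \sigma\cap A'=\emptyset\}\le4\cdot2^{-|A'|}\,\mathbf U(\Omega_c\cap W)+\zeta.$$

**Proof** Denote the set on the left by $\Omega$. Since $|Z|\le t$, we may keep $t$ pairs $(G_j,G_j')$ that avoid $Z$. Fix $J\subseteq A'$, and split it into $J_+$ and $J_-$ by the sign of $\alpha_i$.

By (3), the sum $\sum_{\sigma\cap G_j}\alpha_iv_i$ has the law of a translate of $\tau S_{G_j}$, since a change of sign amounts to complementing one coordinate of $\sigma$. By the triangle inequality, a shift by $\tau\sum_{J_+}v_i$ changes this law by at most $1/4$ in total variation. Matching subsets by their sums gives an injection, defined on at least $3/4$ of the subsets of $G_j$, which changes the sum by exactly $-\sum_{J_+}\alpha_iv_i$. The same holds for $G_j'$ and $J_-$.

Let $M_j$ be the set of $\sigma$ on which both injections are defined. The $M_j$ are independent and have measure at least $1/2$. By Hoeffding's inequality, all $\sigma$ outside a set of measure $e^{-t/8}$ belong to at least $t/4$ of them. Remove this set from $\Omega$. Remove also the exceptional sets of Lemma 4 for the halfspaces defining $C_c$. The remainder $\Omega'$ has measure at least $\mathbf U(\Omega)-\zeta$, and some $M_j$ contains at least a quarter of it.

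For $\sigma\in\Omega'\cap M_j$, insert $J$ and apply the two injections. This map is injective and preserves both $\sigma\cap Z$ and $\sum_\sigma\alpha_iv_i$. By Lemmas 3 and 4 its image lies in $\Omega_c$. It changes $|\sigma|$ by at most $|H|+t$. Hence

$$\mathbf U\{\sigma\in\Omega_c\cap W:\ \sigma\cap A'=J\}\ge(\mathbf U(\Omega)-\zeta)/4.$$

Summing over all $J\subseteq A'$ proves the claim. ■

### 3.3 Bounds on the Violation Probability

Condition (3) holds automatically at the median. At other levels the band will provide it.

**Theorem 7 (Upper Bound)** *There is an absolute constant $C$ such that the following hold for all $m\ge3$, $d\ge1$, $\lambda>0$ and $\delta\in(0,1)$, all measurable $\phi,\psi:\mathcal X\to\mathbb R^d$, and all distributions.*

1. *If $\tau=1/2$, then with probability at least $1-\delta$,*
$$V\le\frac Cm\Big(d\log(d\log m)+\log\frac1\delta\Big).$$
2. *If $\tau_*\ge1/m$, then for every $\eta$-band,*
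$$\Pr\Big\{\mathcal B\text{ holds and }V>\frac Cm\Big(d\log\frac{d\log m}{\eta}+\log\frac1\delta\Big)\Big\}\le\delta.$$

**Proof** We may assume $d<m$, since otherwise the bounds exceed $1$. In the first case put $\eta=1$ and let $\mathcal B$ be the sure event. Set $t=\lceil C_0(d\log N+\log(1/\delta))\rceil$, with $C_0$ a large absolute constant.

*Double sample.* Draw $N$ iid observations and train on a uniformly random subset $\sigma$ of size $m$. Let $K$ count the violated constraints among the other $m$ observations. Given the training sample, $K$ is binomial with mean $mV$. For $\kappa\ge4$, Chebyshev's inequality gives

$$\Pr\{\mathcal B,\ V\ge2\kappa/m\}\le2\Pr\{\mathcal B,\ K\ge\kappa\}.\tag{4}$$

*Construction of $H$.* Condition on the $N$ inputs and take the vectors of Lemma 4. Starting from $H=\emptyset$, build $G_1,G_1',\dots,G_{2t},G_{2t}'$ in turn, each from the empty set. While some index outside $H$ is not absorbed by the current set, put the first such index into $H$. Add it to the current set as well if it is *eligible*.

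In the first case every index is eligible. In the second, $i$ is eligible for $G_j$ if $y_i\ge q_+(x_i)$, and for $G_j'$ if $y_i\le q_-(x_i)$.

The resulting sets are disjoint, absorb every index outside the final $H$, and do not depend on $\sigma$. Each step inspects a new response and succeeds with conditional probability at least $\eta$. By Lemma 5 there are at most $256t^5$ successes. A Chernoff bound shows that

$$|H|\le2000\,t^5/\eta$$

except with probability $e^{-t}$. Fix responses for which this holds. Only $\sigma$ remains random.

*General position.* Perturb $y$ and choose $\gamma_i>0$ so that general position holds. As the perturbation tends to zero, the minimizers of $P(\sigma,\sigma)$ stay bounded, and their cluster points solve the original problem. There are finitely many $\sigma$. For a small enough perturbation, therefore, every violated constraint remains violated. In the second case, whenever $\mathcal B$ holds, the residuals also remain positive on each $G_j$ and negative on each $G_j'$.

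Consequently, if $\mathcal B$ holds and $K\ge\kappa$, Lemma 3 provides a cell satisfying (3), with $\sigma\in\Omega_c$, $\sigma\cap A=\emptyset$ and $|A|\ge\kappa$.

*Counting.* A fixed set of size $j$ is missed by $\sigma$ with probability at most $2^{-j}$. Cells with $|A|>t$ thus contribute at most $(2N+1)^{3n}2^{-t}$. There are at most $(|H|+1)^{2n}$ possible sets $A\cap H$, so cells with $|A\cap H|\ge\kappa/4$ contribute at most

$$(|H|+1)^{2n}2^{-\kappa/4}.\tag{5}$$

For the remaining cells $|A'|\ge\frac34|A|-n$. Since $2^{-3/4}<\frac34\cdot\frac45$, we have

$$2^{-|A'|}\le2^n(3/4)^{|A|}(4/5)^\kappa.$$

Let $\pi=\mathbf U\{|\sigma|=m\}$. This is the largest binomial probability, so $\pi\ge1/(N+1)$ and $\mathbf U(W)\le(2|H|+2t+1)\pi$. Sum the bound of Lemma 6 over the remaining cells, apply the third claim of Lemma 3, and divide by $\pi$. These cells contribute at most

$$8\cdot16^n(2|H|+2t+1)(4/5)^\kappa+(N+1)(2N+1)^{3n}\zeta.\tag{6}$$

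For large $C_0$, all the error terms that do not involve $\kappa$ sum to at most $\delta/4$. With $\kappa=C_1(d\log(t/\eta)+\log(1/\delta))$ and $C_1$ large, so do (5) and the first term of (6). Finally, $d\log t=O(d\log(d\log m)+\log(1/\delta))$. The theorem follows from (4). ■

Integrating the first bound gives $\mathcal V_{1/2}(m,d)=O(d\log(d\log m)/m)$.

**Example** The Gaussian kernel has infinite rank, but the theorem applies to it up to a polynomially small tolerance. Let $\tau=1/2$, $\mathcal X=[1,2]$ and $k(x,x')=\exp(-(x-x')^2/2\omega^2)$. Fix $a>0$ and suppose $\lambda\ge m^{-a}$. Then, for every distribution,

$$\mathbf E\Pr_x\{\hat f'(x)<-m^{-a}\}\le C(a,\omega)\,\frac{\log m}{m}.\tag{7}$$

To see this, use the features $e^{-x^2/2\omega^2}(x/\omega)^j/\sqrt{j!}$, $j\ge0$. The coordinates $j\ge d$ of $\phi$ and $\psi$ have norm at most $\epsilon=C_\omega^d/\sqrt{d!}$, which we take to be at most $1$. A multiple $w_0$ of the first unit vector satisfies $\langle\psi,w_0\rangle\ge1$ on $\mathcal X$. Truncating $\hat w$ to $d$ coordinates and adding $\epsilon\|\hat w\|w_0$ preserves feasibility. By (2), it increases the objective by $O(\epsilon/\lambda)$.

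Strong convexity now shows that the solution with $d$ features is within $O(\sqrt\epsilon/\lambda)$ of $\hat w$. For a suitable $d=O(\log m/\log\log m)$, the derivatives of the two estimates differ by at most $m^{-a}$. Theorem 7 for the truncated estimate gives (7).

## 4. Lower Bounds

We now make the loss terms report which inputs are missing from the sample, and steer the solution toward violating their constraints. Throughout, $\tau$ is fixed, $d\ge5$, $\mathcal X=[0,1]$ and $D=\partial_x$. Put $\bar m=m/\lfloor d/5\rfloor$ and $\eta=\tau_*/8$. Asymptotic notation refers to $\bar m\to\infty$, uniformly in $d$ and $\lambda$.

### 4.1 From Linear Programs to Kernels

A *gadget* consists of the following data.

- A number $z_0\in[0,1]$.
- At most $\bar m^{o(1)}$ *vertices* of the form $(z,z^2,r,r^2)$, with convex hull $\Pi\subset\mathbb R^4$.
- Finitely many *probes*. Probe $j$ has polynomials $F_j(z)$ and $\Psi_j(r)$ of degree at most two, a response distribution on $\{-1,0,1\}$, and an expected count. The expected counts sum to at most $\bar m^{o(1)}$.

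We regard these polynomials as affine functions on $\mathbb R^4$. A probe will be an input whose probability is its expected count divided by $m$. Define

$$e_1(s)=-\tau s,\qquad e_0(s)=-\tau s+\max(s,0),\qquad e_{-1}(s)=(1-\tau)s.$$

For $|s|<1$ we have $l_\tau(y-s)=l_\tau(y)+e_y(s)$. Given a sample and a number $\xi$, let

$$h=\xi\big((z-z_0)^2-1\big)+\sum e_y(F_j),\tag{8}$$

where the sum runs over the sampled probes and their responses, with multiplicity. This is a convex piecewise linear function on $\mathbb R^4$.

**Lemma 8 (Embedding)** *For every gadget and every $\lambda>0$, and for large $\bar m$, there are a polynomial map $\phi:[0,1]\to\mathbb R^d$ and a finitely supported distribution containing $\lfloor d/5\rfloor$ copies of the probes, with the following properties.*

1. *The conditional $\tau$-quantile is nondecreasing on the support. At inputs other than probes, each of the responses $\pm1$ has probability at least $\eta$.*
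2. *For each copy, with probability $1-o(1)$, every solution satisfies $|\hat f|<1$ on $[0,1]$, and there is a $\xi$ with $|\xi-1|\le\bar m^{-1/3}$ for which the following is true. If $h$ has a unique minimizer $\mathbf z^*$ on $\Pi$, with $h(\mathbf z^*)<0$ and $\Psi_j(\mathbf z^*)\ge0$ for all sampled probes, then $\hat f'$ has the sign of $\Psi_j(\mathbf z^*)$ at every probe $j$ of the copy.*

**Proof** Add two kinds of inputs to each copy.

The *anchor* has expected count $\eta\bar m$. Its response is $-1$ with probability $\eta$ and $1$ otherwise. It has $\Psi=0$ and

$$F=\frac{1-(z-z_0)^2}{\eta(\tau-\eta)\bar m}.$$

The *walls* have $F=0$. Their affine functions $\Psi$ consist of the constant $1$ and a system of inequalities $\Psi\ge0$ defining $\Pi$. Since $\Pi\subset\mathbb R^4$, at most $\bar m^{o(1)}$ walls are needed. Their responses are $\pm1$ with probability $\eta$ each, and $0$ otherwise. The walls share the remaining probability equally.

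Place all inputs at distinct points of $(0,1)$, in order of their conditional $\tau$-quantiles. Give each copy its own five coordinates. At an input with $F(\mathbf z)=F^0+\langle F^1,\mathbf z\rangle$, prescribe $\phi=\varsigma(F^0,F^1/\epsilon)$ in those coordinates and zero elsewhere. Prescribe $\phi'$ from $\Psi$ in the same way. Hermite interpolation gives a polynomial $\phi$ proportional to $\varsigma$. We choose $\epsilon>0$ below. We then take $\varsigma>0$ so small that (2) implies $|\langle\phi,\hat w\rangle|<1$ on $[0,1]$.

Fix a copy. With probability $1-o(1)$, the following three events occur.

- More than $(1-\tau_*)m$ observations are walls with response $0$. Indeed, such observations have probability at least $(1-2\eta)^2\ge1-\tau_*/2$.
- Every wall of the copy is sampled, since each has expected count $\bar m^{1-o(1)}$.
- The sum of $e_y(F)$ over the occurrences of its anchor equals the first term of (8), with $|\xi-1|\le\bar m^{-1/3}$. Indeed, $\xi$ has mean $1$ and variance $O(1/\bar m)$.

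The first event and the quantile property force $\hat b=0$. Near $\hat w$ the losses then agree, up to constants, with the functions $e_y$. By convexity, $\hat w$ also solves the problem with these losses, and that problem separates over the copies.

The walls force the part of $w$ belonging to our copy to have the form $s(1,\epsilon\mathbf z)$, with $s\ge0$ and $\mathbf z\in\Pi$. Its objective, multiplied by $m$, is

$$\varsigma s\,h(\mathbf z)+\tfrac12\lambda m s^2(1+\epsilon^2\|\mathbf z\|^2).$$

Minimizing over $s$ leaves the problem of maximizing $\max(-h(\mathbf z),0)/\sqrt{1+\epsilon^2\|\mathbf z\|^2}$.

Under the hypothesis of the lemma, piecewise linearity gives $h(\mathbf z)\ge h(\mathbf z^*)+c\|\mathbf z-\mathbf z^*\|$ on $\Pi$, for some $c>0$. The denominator is $\epsilon$-Lipschitz. For small $\epsilon$ the unique maximizer is therefore $\mathbf z^*$, which is feasible, and $s>0$. There are finitely many possible samples, so one $\epsilon$ works for all of them. At probe $j$ we obtain $\hat f'=\varsigma s\Psi_j(\mathbf z^*)$. ■

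The probes of one copy have total probability $p\le\bar m^{o(1)}/m$. Their counts are thus within total variation distance $mp^2=o(1)$ of independent Poisson variables. We compute with the latter, and put

$$L=\lfloor(\log\bar m)^{1/5}\rfloor.$$

### 4.2 Arbitrary Levels

**Theorem 9 (Lower Bound)** *There is an absolute $c>0$ with the following property. Let $\tau\in(0,1)$, $\lambda>0$, $d\ge5$ and $m/d\ge m_0(\tau)$. Then there are a polynomial feature map into $\mathbb R^d$ and a finitely supported distribution, with nondecreasing conditional $\tau$-quantile, for which $q_\pm=\pm1$ is a $\tau_*/8$-band and*

$$\mathbf E[V\mathbf 1_{\mathcal B}]\ge c\,\frac{d\log\log(m/d)}m.$$

**Proof** Take $L$ groups of $L^2$ probes. Each probe has expected count $L^{-2}\log L$ and the same response distribution as the anchor. Put $z_0=0$ and $\beta=\tau_*/4$, and give probe $j=1,\dots,L^3$ the polynomial $F_j=2\beta^jz$. Probes in group $i=1,\dots,L$ have $\Psi=(r-i)^2-\frac12$.

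For each $\alpha\in\{0,\tau,\tau-1\}^{L^3}$ take a vertex with $z_\alpha=\sum_j\beta^j\alpha_j$. Let $r_\alpha$ be the first group on which $\alpha$ vanishes, or $0$ if there is none. There are $3^{L^3}=\bar m^{o(1)}$ vertices, and $|z_\alpha|\le1/7$. Considering the first differing coordinate shows that the $z_\alpha$ are at least $\beta^{L^3+1}=\bar m^{-o(1)}$ apart.

With probability $1-O(L^{-1}\log^2L)$, no probe of a given copy is sampled twice. In that case let $\alpha_j$ be $0$, $\tau$ or $\tau-1$, according as probe $j$ is absent, has response $1$, or has response $-1$. Then $h=\xi(z^2-1)-2z_\alpha z$ is affine on $\mathbb R^4$, and it is negative at vertex $\alpha$. Its value at any other vertex $\alpha'$ is larger by

$$(z_{\alpha'}-z_\alpha)^2+(\xi-1)(z_{\alpha'}^2-z_\alpha^2)>0.$$

Vertex $\alpha$ violates exactly the probes of group $r_\alpha$, none of which was sampled. Lemma 8 therefore applies, and $\mathcal B$ holds.

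Each group is empty with probability $1/L$, so some group is empty with probability at least $1-1/e$. Thus, with probability at least $1/2$, the event $\mathcal B$ holds and the copy contributes $(\log L)/m$ to $V$. Summing over the $\lfloor d/5\rfloor$ copies proves the claim. ■

Together, Theorems 7 and 9 show that for large $m$ and $5\le d\le\log m$,

$$\mathcal V_{1/2}(m,d)=\Theta\Big(\frac{d\log\log m}{m}\Big),\tag{9}$$

with absolute constants.

### 4.3 Irrational Levels

When $\tau$ is irrational, a number $P-\tau Q$ determines both integers $P$ and $Q$. The solution can then distinguish the two parts of the loss $e_0$, which lets it search for missing inputs repeatedly.

We assume that $\tau$ is irrational and not a Liouville number. Equivalently, there is a positive integer $\nu$ such that

$$|P-\tau Q|\ge E^{-\nu}\quad\text{for all }E\ge2\text{ and all integers }(P,Q)\ne(0,0)\text{ with }|Q|\le E.\tag{10}$$

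This holds for almost every $\tau$.

**Theorem 10 (Irrational Levels)** *Suppose $\tau\in(0,1)$ satisfies (10). There is a $c_\tau>0$ such that for $\lambda>0$, $d\ge5$ and $m/d\ge m_0(\tau)$, some polynomial feature map into $\mathbb R^d$ and some finitely supported distribution with nondecreasing conditional $\tau$-quantile have*

$$\mathbf EV\ge c_\tau\,\frac{d\,(\log\log(m/d))^2}m.$$

**Proof** *Scales.* Define

$$E_0=L^L,\qquad M_\ell=E_\ell^{\nu+10},\qquad E_{\ell+1}=E_\ell^8M_\ell^3,\qquad R=\Big\lfloor\frac{\log\log\bar m}{2\log(3\nu+38)}\Big\rfloor.$$

Then $\log M_R=O((\log\bar m)^{3/4})$, so $M_R=\bar m^{o(1)}$. Let

$$\Gamma_\ell=\{(P-\tau Q)/E_\ell:\ P,Q\in\mathbb Z,\ |P|,|Q|\le E_\ell/10\}.$$

This set has at most $E_\ell^2$ elements. They lie in $[-\frac15,\frac15]$ and, by (10), are at least $E_\ell^{-\nu-1}$ apart.

For $|A|,|B|\le\frac15$, the polynomial $(z-z_0)^2+Az^2+Bz$ is minimized at

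$$z(A,B)=\frac{2z_0-B}{2+2A}.$$

We have $|z(A,B)|\le11/8$. If $A$ and $B$ each change by at most $\Delta$, then $z(A,B)$ changes by at most $3\Delta$.

We choose $z_0$ so that, for every $\ell$, distinct pairs in $\Gamma_\ell^2$ have minimizers at least $3/M_\ell$ apart. For pairs with the same $A$ this is automatic. For two other pairs, the difference of the minimizers is affine in $z_0$, with slope at least $\frac23E_\ell^{-\nu-1}$ in absolute value. They exclude a set of $z_0$ of length at most $9E_\ell^{-9}$. The total excluded length is at most $\sum_\ell9/E_\ell<1$, so a suitable $z_0\in[0,1]$ exists.

*The tree.* We build a tree of depth $R$. A node $u$ at depth $\ell$ carries a pair $(A_u,B_u)\in\Gamma_\ell^2$ and a position $z_u=z(A_u,B_u)$. The root carries $(0,0)$.

For $\ell<R$, node $u$ owns probes $j=0,\dots,L-1$. Each has response $0$, expected count $\log L$, and

$$F_{u,j}=\frac{L^j}{E_{\ell+1}}(M_\ell z-c_u+1)(c_u+2-M_\ell z),\qquad c_u=\lfloor M_\ell z_u\rfloor.$$

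This polynomial is positive for $|z-z_u|<1/M_\ell$ and negative for $|z-z_u|>2/M_\ell$. Its coefficients are integer multiples of $1/E_{\ell+1}$, of size at most $5E_\ell M_\ell^2/E_{\ell+1}$.

Call a vector of counts $(N_{u',j})$ for all probes at depth $\ell$ *typical for $u$* if its sum is at most $E_\ell^6$ and $N_{u,j}<L$ for all $j$. For such a vector form

$$\sum_jN_{u,j}F_{u,j}-\tau\sum_{u',j}N_{u',j}F_{u',j}.\tag{11}$$

Add the coefficients of $z^2$ and $z$ in (11) to $A_u$ and $B_u$. The distinct pairs obtained in this way are the children of $u$.

Each of the two sums in (11) has coefficients of size at most $5/(E_\ell M_\ell)$. These bounds sum over $\ell$ to less than $1/10$, so the children lie in $\Gamma_{\ell+1}^2$. Moreover, every descendant of $u$ has its position within $60/(E_\ell M_\ell)<1/M_\ell$ of $z_u$. By induction, distinct nodes at one depth carry distinct pairs. There are thus at most $E_\ell^4$ nodes at depth $\ell$. At the position of any leaf, $F_{u,j}$ is positive if the leaf descends from $u$, and negative otherwise.

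*The constraints.* As $\tau$ is irrational, the coefficient of $z^2$ in (11) determines $\sum_jN_{u,j}L^j$, and hence every $N_{u,j}$. We may therefore label each child of $u$ by the first $j$ with $N_{u,j}=0$, if there is one.

Number the leaves in depth-first order, keeping siblings with equal labels adjacent. Each leaf gives a vertex, with $z$ its position and $r$ its number. The leaves at or below the children of $u$ labeled $j$ form an interval of numbers $[r_1,r_2]$. Put

$$\Psi_{u,j}=(r-r_1+\tfrac12)(r-r_2-\tfrac12).$$

This completes the gadget. Its size bounds hold because $M_R=\bar m^{o(1)}$.

*The solution.* Start at the root, and at each depth follow the child determined by the observed counts. The expected total count at depth $\ell$ is at most $E_\ell^5$. By Markov's inequality, the probability of ever meeting counts that are not typical is at most

$$\sum_\ell E_\ell^{-1}+RL\Pr\{\mathrm{Poisson}(\log L)\ge L\}=o(1).$$

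Otherwise we reach a leaf, with pair $(A,B)$ and vertex $\mathbf z^*$.

In (8), replace $\max(F_{u,j},0)$ by $F_{u,j}$ for nodes on the path, and by $0$ for all other nodes. This gives an affine minorant of $h$ that agrees with $h$ at $\mathbf z^*$. By (11) it equals

$$(z-z_0)^2+Az^2+Bz+(\xi-1)(z-z_0)^2+\text{constant}.$$

At every other vertex it exceeds its value at $\mathbf z^*$ by at least $\frac45(3/M_R)^2-9|\xi-1|>0$. So $\mathbf z^*$ is the unique minimizer of $h$ on $\Pi$. The coefficient bounds also give $h(\mathbf z^*)=-1+o(1)$.

The vertex $\mathbf z^*$ violates one probe for each label on the path, and no others. None of these probes was sampled, so Lemma 8 applies.

The counts at a given depth are independent of the path leading to that depth. Each step therefore has a label with probability at least $1-1/e-o(1)$. After allowing for all the exceptional events, each of the $R$ depths contributes $(\log L)/m$ to $V$ with probability at least $1/2$. Hence $\mathbf EV\ge\lfloor d/5\rfloor R\log L/(2m)$, which proves the claim. ■

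## 5. Discussion and Extensions

For the median and fixed $d\ge5$, using the training inputs as constraint locations costs a factor of exact order $\log\log m$ over the scenario bound, in the worst case. Takeuchi et al. (2006) mention that further locations may be added. If these are $m$ new independent inputs, the scenario bound applies conditionally on the training sample, and the factor disappears at every level $\tau$.

**Other constraints and model selection** Theorem 7 uses no relation between $\phi$ and $\psi$. It covers any one homogeneous linear constraint on $w$ per input, such as convexity in one variable. If the kernel and $\lambda$ are selected from $J$ choices fixed in advance, a union bound replaces $\delta$ by $\delta/J$.

**Scope of the examples** The kernels and distributions of Section 4 depend on $m$. They limit what a distribution-free theorem can say, and are not meant to describe typical data.

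**Future Work** Two gaps remain. First, we do not know whether the term $d\log d$ in Theorem 7 is necessary. Second, without a band we have not determined the rate at any level other than the median. For fixed $d\ge5$, the quantity $m\mathcal V_\tau(m,d)$ is at most of order $\log m$. It is at least of order $\log\log m$ for every $\tau$, and at least of order $(\log\log m)^2$ for almost every $\tau$. It is open whether all rational levels behave like the median.
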